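# Lower Bounds and a Complexity Gap for Decomposable Theories of Finite Signature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Djelloul's algorithm turns any formula of a decomposable theory into a conjunction of solved formulas, whose size is bounded by a tower of exponentials. We study how far any algorithm can improve this bound when the signature is finite, measuring the output by its number of quantified conjunctions. A tower of linear height is necessary if and only if the theory has a pairing operation. Otherwise three exponentials suffice, and we build a theory which needs all three.

We then consider *strict* decompositions, which introduce no new variables, as in Djelloul's worked examples. Here the output is at most exponential, doubly exponential, or a tower, unless its size is governed by a group violating a weak form of Grigorchuk's gap conjecture. Any such group would give a fourth behaviour.

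Finally, in the doubly exponential case of this list the decision problem is hard for alternating exponential time with polynomially many alternations. This comes from a general lower bound, proved with a randomness extractor. It holds in every structure where finitely many definable maps have orbits of at least stretched exponential growth.

## 1 Introduction

Solving first-order constraints on trees is expensive. M. Maher (1988) axiomatized the theories of trees, and S. Vorobyov (1996) proved them non-elementary. J. Ferrante and C. Rackoff (1979) had shown that every theory of a pairing function is non-elementary. Addition is much cheaper. After the work of M. Fischer and M. Rabin (1974), L. Berman (1980) located real addition in alternating exponential time, and V. Weispfenning (1988) showed that eliminating its quantifiers costs two exponentials.

K. Djelloul (2007) brought trees, rational addition and pure equality into one class, the *decomposable theories*, and gave five rewriting rules which solve any formula in any of them. He bounds the output by a tower of exponentials, and justifies this bound by the case of trees. This leaves two questions. Which decomposable theories force the tower? Which costs occur below it?

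Let $s_T(n)$ be the number of quantified conjunctions needed, in the worst case, in the solved form of a formula of length $n$. It bounds from below the output of every solver. Let $T$ be decomposable, in the sense made precise in Section 2.2, with a finite signature. We prove the following.

- If $T$ has a pairing operation, then $s_T(n)$ is a tower of height $\Theta(n)$. If not, then $s_T(n)$ is at most triply exponential, and this is attained by some $T$.
- If $T$ is strictly decomposable and has no pairing operation, then $s_T(n)$ is at most doubly exponential.
- A strictly decomposable $T$ falls in one line of the table below, unless its cost is governed by an *exceptional* group. This is a finitely generated group whose growth is neither at most quasi-polynomial nor at least stretched exponential.

| $s_T(n)$ | Deciding $T$, if decomposition takes polynomial time | Example |
|---|---|---|
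| at most $2^{n^{O(1)}}$ | in EXPTIME | equality |
| $2^{2^{\Theta(n)}}$ | AEXP(poly)-complete | rational addition |
| tower of height $\Theta(n)$ | non-elementary | binary trees |

Each of the open conjectures $G^*(\beta)$ of R. Grigorchuk (2014) implies that there is no exceptional group. We show that the first column is exhaustive *if and only if* there is none.

The middle line needs a new kind of lower bound. The classical proofs of hardness, such as those of Berman, H. Volger (1983), and K. Compton and C. Henson (1990), encode long bit strings by arithmetic or concatenation. A decomposable theory may offer only a torsion group, about which we know nothing but its growth. We show that growth alone is enough, using the extractor of L. Trevisan (2001).

The closest earlier uses of growth are the following. D. Kuske and M. Lohrey (2005) proved that the theory of a Cayley graph is decidable exactly when the word problem is. They later derived upper bounds from growth for automatic structures of bounded degree, with matching lower bounds for specially built structures (Kuske and Lohrey 2011). V. Salo (2025) used the gap conjecture to obtain a dichotomy for a different problem, the word problem of groups of cellular automata. To our knowledge, our lower bound is new even for Cayley graphs.

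Section 2 fixes the definitions. Section 3 describes the theories without pairing. Section 4 gives the upper bounds and Section 5 the lower bounds. Section 6 builds the examples and assembles the main theorems.

## 2 Formal preliminaries

### 2.1 Formulas

Formulas are written without $\leftrightarrow$. The *length* of a formula is its number of symbols, a variable counting for one. The *flat* formulas are $\mathit{true}$, $\mathit{false}$, $x=y$, $x=f\bar y$ and $r\bar y$. The quantifier $\exists?$ means "at most one". A *primitive* formula is an existentially quantified conjunction of atomic formulas.

Let $M$ be a structure.

- A *fibre* is a set $\theta(M,\bar a)=\{b\in M: M\models\theta(b,\bar a)\}$ with $\theta$ primitive.
- An *operation* is a total map $M^k\to M$ whose graph is defined by a primitive formula without parameters. Operations are closed under composition.
- A formula or a map *depends* on $y$ if changing $y$ alone can change its value.
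- A *pairing* is an injective map $(u,v)\mapsto f(u,v,\bar c)$, where $f$ is an operation and $\bar c$ is a tuple of $M$.

We put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$. The class AEXP(poly) consists of the problems decided in alternating time $2^{n^{O(1)}}$ with polynomially many alternations. It lies between NEXPTIME and EXPSPACE. Hardness refers to polynomial-time many-one reductions.

### 2.2 Decomposable theory

**Definition 2.2.1** (Djelloul 2007, Definition 3.3.1). Let $A$ be a set of conjunctions of atomic formulas, closed under conjunction, which contains an equivalent of each flat formula without new free variables. Let $A',A'',A'''$ be sets of formulas $\exists\bar x\,\alpha$ with $\alpha\in A$. Let $\Psi(u)$ be a set of formulas with no free variable other than $u$. These sets make $T$ *decomposable* if the following hold in $T$.

1. Each formula $\exists\bar x\,(\alpha\wedge\psi)$ with $\alpha\in A$ is equivalent, without new free variables, to
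$$\exists\bar x'\,(\alpha'\wedge\exists\bar x''\,(\alpha''\wedge\exists\bar x'''\,(\alpha'''\wedge\psi))),$$
where $\exists\bar x'\alpha'\in A'$, $\exists\bar x''\alpha''\in A''$ and $\exists\bar x'''\alpha'''\in A'''$.
2. If $\exists\bar x'\alpha'\in A'$, then $\exists?\bar x'\alpha'$ holds. For each of its free variables $y$, either $\exists?y\bar x'\alpha'$ holds, or $\exists\bar x'\alpha'$ implies $\psi(y)$ for some $\psi\in\Psi$.
3. If $\exists\bar x''\alpha''\in A''$ and $x$ is in $\bar x''$, then for all values of the other variables, infinitely many $x$ satisfy $\alpha''$ and avoid any given finite set of formulas of $\Psi$.
4. If $\exists\bar x'''\alpha'''\in A'''$, then $\exists!\bar x'''\alpha'''$ holds.
5. A sentence of $A'$ is $\exists\varepsilon\,\mathit{true}$ or $\exists\varepsilon\,\mathit{false}$, where $\varepsilon$ is the empty vector.

We read this definition as Djelloul's proofs and rules use it. The decomposition is determined by $\exists\bar x\,\alpha$ and works for every $\psi$. The formula $\alpha''$ is $\mathit{true}$ when $\bar x''$ is empty. Variables may be renamed.

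We call $T$ *strictly* decomposable if, for satisfiable $\alpha$, the vector $\bar x'\bar x''\bar x'''$ is a rearrangement of $\bar x$. The three decompositions given by Djelloul, for equality, rational addition and trees, are strict.

From now on, $T$ is a decomposable theory with a finite signature, and $M$ is a model of $T$ with at least two elements. We use two results of Djelloul (2007, Theorem 3.3.4 and Property 3.3.2). The theory $T$ is complete, and each primitive formula is equivalent to a member of $A'$ without new free variables. We may therefore work in $M$.

### 2.3 Solved formulas

A *solved formula* has the form
$$\neg\exists\bar x'\,\Big(\alpha'\wedge\bigwedge_{i\in I}\neg\exists\bar y'_i\,\beta'_i\Big).$$
Here $\exists\bar x'\alpha'$ and the $\exists\bar y'_i\beta'_i$ belong to $A'$, the formula $\alpha'$ is not $\mathit{false}$, and no $\beta'_i$ is $\mathit{true}$ or $\mathit{false}$. Its *weight* is $1+|I|$. The weight of a conjunction is the sum of the weights of its members.

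**Definition 2.3.1.** We denote by $s_T(n)$ the least $w$ such that each formula of length at most $n$ is equivalent, without new free variables, to a conjunction of solved formulas of weight at most $w$.

Lower bounds on the weight are also lower bounds on the length. Our upper bounds on solved forms concern the weight only.

Since $\bar x'$ is unique, a solved formula is equivalent to $\neg(\theta_0\wedge\bigwedge_{i\in I}\neg\theta_i)$ with primitive $\theta$'s. Conversely, let $\varphi$ be a Boolean combination of $k$ primitive formulas which take $l$ patterns of truth values in $M$. Each pattern on which $\varphi$ fails can be excluded by one solved formula. This gives a solved form of weight at most $(k+1)l$.

### 2.4 Fibres

**Property 2.4.1.**

1. $M$ is not a union of finitely many points and sets $\psi(M)$ with $\psi\in\Psi$.
2. If a primitive formula $\theta$ depends on $y$, then either $\exists?y\,\theta$ holds, or $\theta$ implies $\psi(y)$ for some $\psi\in\Psi$. The first alternative holds if $y$ takes every value in the solutions of $\theta$.
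3. For each primitive $\eta(\bar x,\bar z)$ there is a tuple of operations $\bar F(\bar z,\bar w,\bar u)$ with the following property. Whenever $\eta(\bar x,\bar a)$ has solutions, they form the range of $\bar u\mapsto\bar F(\bar a,\bar b,\bar u)$ for some $\bar b$. If $\bar z$ is empty, so is $\bar w$.

*Proof.* Decompose $\exists x\,\mathit{true}$. If $\bar x''$ were empty, then $x$ would be unique. So $\bar x''$ is nonempty, and Condition 3 gives the first point. The second follows from Condition 2 and the first point.

Next, every $\alpha''$ is valid. Indeed, if $x$ is a variable of $\bar x''$, then Condition 3 and the second point show that $\alpha''$ does not depend on $x$, and it always has a solution in $x$.

For the third point, write $\eta$ as $\exists\bar v\,\alpha$ with $\alpha\in A$, which we may assume satisfiable. Decompose $\exists\bar x\bar v\,\alpha$, and take $\psi$ to be $\bar x=\bar y$ with $\bar y$ new. The formula $\alpha'''$ defines $\bar x'''$ by operations of $\bar z,\bar x',\bar x''$. Take $\bar w=\bar x'$ and $\bar u=\bar x''$, and let $\bar b$ be the unique solution of $\alpha'$ at $\bar a$. The last assertion is Condition 5. ∎

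Let $\eta(y,\bar z)$ and $\theta(y,\bar z)$ be primitive. We say that $\theta$ is *full in* $\eta$ if, for every $\bar a$, the fibre $\theta(M,\bar a)$ contains $\eta(M,\bar a)$ as soon as it meets it.

**Property 2.4.2.** A nonempty fibre $\eta(M,\bar a)$ is not covered by finitely many fibres $\theta_i(M,\bar a)$ with $\theta_i$ not full in $\eta$. Consequently, a nonempty fibre covered by finitely many fibres is contained in one of them, and a fibre with two elements is infinite.

*Proof.* We adapt the argument behind Djelloul's rule (4). Take $\bar F$ and $\bar b$ as above, and put $\theta_i^*=\theta_i(\bar F(\bar z,\bar w,\bar u),\bar z)$. As $\theta_i$ is not full, $\theta_i^*$ depends on some $u_j$. Let $j(i)$ be the last such index.

Fix $\bar z=\bar a$ and $\bar w=\bar b$, and choose $u_1,u_2,\dots$ in turn. By points 1 and 2 of Property 2.4.1, we can choose $u_j$ so as to falsify all the $\theta^*_i$ with $j(i)=j$. Then $\bar F(\bar a,\bar b,\bar u)$ is not covered.

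For the consequences, merge all the parameters into $\bar a$, and note that a point is a fibre. ∎

## 3 Theories without pairing

We extract here the information on $M$ which governs the cost. The alternative between linear and unary operations which appears below is familiar from the work of E. Palyutin (1975) and S. Givant (1978) on categorical quasivarieties.

### 3.1 Intersections, orbits and groups

**Definition 3.1.1.** We say that $T$ satisfies (H) if, whenever finitely many fibres have a common point, their intersection is the intersection of at most two of them.

**Definition 3.1.2.** A structure $M$ *has orbits of growth $v$* if there is a finite set $\Delta$ of partial maps $M\to M$, definable with parameters, with the following property. For each $r\ge1$, the words of $\Delta^r$ lead from some point of $M$ to at least $v(r)$ different points.

**Definition 3.1.3.** Let $\Gamma$ be a group generated by a finite set $\Sigma$, and let $\gamma(r)$ be its number of elements of length at most $r$. We say that $T$ is *of type $\Gamma$* if $M$ is a subset of a $\Gamma$-set $\tilde M$ and:

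1. the translates $gM$ form a chain under inclusion;
2. each $g\neq1$ fixes at most one point of $\tilde M$;
3. the elements of $\Sigma$ act on $M$ by operations;
4. for some finite $K\subseteq M$, each satisfiable flat formula is equivalent in $M$ to an existentially quantified conjunction of equations $y=sx$ and $x=c$, with $s\in\Sigma\cup\{1\}$ and $c\in K$.

**Property 3.1.4.** If $T$ is of type $\Gamma$, then it satisfies (H) and $M$ has orbits of growth $\gamma$. Moreover, for some constant $C$, the primitive formulas of length at most $L$ define at most $(Cn\gamma(CL))^n$ relations in $x_1,\dots,x_n$.

*Proof.* Rewrite a satisfiable primitive formula of length at most $L$ with $O(L)$ equations as in point 4. Join two variables when they share an equation, and discard the connected components without free variables. In each other component, choose a free variable $x$ as root.

A spanning tree expresses every variable of the component as $gx$, with $g$ of length $O(L)$. The remaining constraints have the forms $gx\in M$, $gx=x$ with $g\ne1$, and $gx=c$, again with $g$ of length $O(L)$. Those of the first form reduce to one of them. A constraint of either other form fixes $x$.

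The relation is thus given by one condition for each $x_i$, chosen among
$$x_i=gx_j,\qquad x_i\in gM,\qquad x_i=gc,\qquad x_i\text{ is the fixed point of }g.$$
This gives the count. It also shows that a fibre with two points has the form $M\cap gM$, which gives (H).

For the orbits, let $\Delta$ consist of the partial maps of $M$ induced by $\Sigma^{\pm1}\cup\{1\}$. The intersection of the sets $g^{-1}M$, for $g$ of length at most $r$, is one of them, so it is infinite. Start from a point of it which is fixed by no $g\ne1$ of length at most $2r$. ∎

### 3.2 Operations

**Property 3.2.1.** Let $f$ be an operation.

1. If $f$ depends on $v$, then it is injective in $v$ for all values of the other arguments.
2. If $f(\bar a,\bar c)=f(\bar b,\bar c)$ for one $\bar c$, then this holds for all $\bar c$.
3. If there is no pairing and $f$ depends on $v$, then the range of $f$ as a function of $v$ does not depend on the other arguments.

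*Proof.* We apply Property 2.4.1(2) three times. For point 1, apply it to the graph of $f$.

For point 2, the formula $f(\bar x,\bar z)=f(\bar y,\bar z)$ holds for all $\bar z$ when $\bar x=\bar y$. So it depends on no variable of $\bar z$.

For point 3, let $u$ be another variable on which $f(u,v,\bar z)$ depends. As there is no pairing, $f(u_0,v_0,\bar c)=f(u_1,v_1,\bar c)$ for two different pairs, and $u_0\ne u_1$ by point 1. Consider the formula
$$\exists v'\; f(u,v,\bar z)=f(u',v',\bar z).$$
It holds whenever $u'=u$, and it has two solutions $u'$ at $(u_0,v_0,\bar c)$. So it does not depend on $u'$, and it is valid. Thus changing $u$ does not change the range in $v$. ∎

**Property 3.2.2.** Suppose that there is no pairing and that some operation depends on two variables. Then (H) holds. Moreover, either $M$ has orbits of growth $2^r$, or there are only $2^{O(n^2)}$ primitive relations in $n$ variables.

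*Proof, first part: $M$ is a module.* Let $f$ depend on $u$ and $v$. Write $f_y(u,v)$ for its value when all its other arguments equal $y$. Given $x,y,z$, Property 3.2.1 provides unique $v$ and $t$ with
$$f_y(y,v)=f_y(x,y),\qquad f_y(t,y)=f_y(z,v).$$
The operation $\mu(x,y,z)=t$ satisfies $\mu(y,y,z)=z$ and $\mu(x,y,y)=x$.

An algebra with such a Mal'cev operation, whose term operations satisfy Property 3.2.1(2), is polynomially equivalent to a module. This is the theorem of Smith and Gumm (Burris and Sankappanavar 1981, Theorem II.13.4). So $M$ is a faithful module over a ring $R$, and the operations with parameters are exactly the maps $\sum\lambda_ix_i+c$.

Applied to $\lambda u+v$, Property 3.2.1 shows that every $\lambda\neq0$ is bijective. By Property 2.4.1(3), a nonempty fibre is therefore a point or $M$. This gives (H).

*Proof, second part: the alternative.* Up to renaming there are finitely many flat formulas. Each satisfiable one defines the range of a tuple of affine maps. Let $R_0$ be the subring generated by all their coefficients. It has no zero divisors.

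If $R_0$ is finite, then it is a field, and the constant terms of these maps span a finite $R_0$-space $V$. By Gaussian elimination, a nonempty primitive relation in $n$ variables is given by at most $n$ equations, with coefficients in $R_0$ and right-hand sides in $V$. This gives the count.

Otherwise fix $c\ne0$ in $M$. In characteristic zero, the maps $x\mapsto 2x$ and $x\mapsto 2x+c$ lead from $0$ to $2^r$ points in $r$ steps.

In characteristic $p$, the algebra $R_0$ has infinite dimension over $\mathbb F_p$. Order the words in its generators by length, then lexicographically. Call a word reduced if its value is not a linear combination of the values of smaller words. The reduced words form a basis and are closed under prefixes. So for each $r$ there is a word $\lambda_1\cdots\lambda_r$ whose prefixes are linearly independent. The $2^r$ points
$$\sum_{i=1}^r e_i\,\lambda_1\cdots\lambda_i\,c,\qquad e_i\in\{0,1\},$$
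are distinct. They are reached from $0$ in $r$ steps by the maps $x\mapsto\lambda(x+ec)$, where $\lambda$ is a generator and $e\in\{0,1\}$. ∎

### 3.3 The unary case

Suppose now that each operation depends on at most one variable. The non-constant unary operations are injective and form a monoid $S$. By Property 2.4.1(3), a nonempty fibre is a point or a set $sM$ with $s\in S$.

The same property, with $\bar z$ empty, gives finite sets $\Sigma\subseteq S$ and $K\subseteq M$ which satisfy point 4 of Definition 3.1.3. The elements of $K$ are values of constant operations.

**Property 3.3.1.** In the unary case, if $T$ is strictly decomposable, then (H) holds. Moreover, either $M$ has orbits of growth $2^r$, or $T$ is of type $\Gamma$ for some finitely generated group $\Gamma$.

*Proof, first part: consequences of strictness.* We show that for $s,t\in S$:

- (a) if $sM\cap tM$ has two elements, then $sM\subseteq tM$ or $tM\subseteq sM$;
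- (b) if $s$ and $t$ agree at two points, then $s=t$.

Write $y=sx$ as a member $\exists\bar w\,\alpha_s(x,y,\bar w)$ of $A'$. Since $\bar w$ is unique, $\alpha_s$ defines each of its variables by an operation of $x$. Do the same for $t$, and decompose
$$\alpha_s(x,y,\bar w)\wedge\alpha_t(x',y,\bar w')$$
with all its variables quantified.

Under the hypothesis of (a), this conjunction has two solutions, so $\bar x''$ is nonempty. By strictness, one of the variables of the conjunction takes every value in $M$ on its solutions. Say this variable equals $r(x)$, the case of $x'$ being symmetric. Then $r$ is non-constant, hence injective, so $x$ also takes every value. Thus $sM\subseteq tM$. The same argument with $x'=x$ proves (b).

By (a), two fibres with a common point are nested or meet only in that point. This gives (H).

*Proof, second part: the alternative.* By (b) and injectivity, $S$ is cancellative. Suppose that two elements generate it freely or generate a free submonoid of rank two. Their $2^r$ words of length $r$ agree pairwise at no more than one point. So $M$ has orbits of growth $2^r$.

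Otherwise $Ss\cap St\neq\emptyset$ and $sS\cap tS\ne\emptyset$ for all $s,t$. Indeed, in a cancellative monoid, the failure of either condition makes $s$ and $t$ free generators. By Ore's theorem, $S$ embeds in a group $G=S^{-1}S$.

The set $sM\cap tM$ is infinite, so (a) applies. If $tM\subseteq sM$, then the composite $s^{-1}\circ t$ is an operation and belongs to $S$. Hence $G=S\cup S^{-1}$.

Define $\tilde M$ as the quotient of $G\times M$ which identifies $(g,x)$ with $(g',x')$ when $(hg)x=(hg')x'$, where $h\in G$ is such that $hg,hg'\in S$. Such an $h$ exists for any finite set of $g$'s, because the sets $Sg^{-1}$ form a chain. Its choice does not matter, since two choices differ by a left factor in $S$, which is injective.

The group $G$ acts on the first coordinate. The map $x\mapsto(1,x)$ embeds $M$ and respects the action of $S$. The translates $gM$ form a chain with union $\tilde M$.

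If $g$ fixes two points, they lie in one translate $hM$. Then $h^{-1}gh$ or its inverse is an element of $S$ with two fixed points in $M$, so $g=1$ by (b). Thus $T$ is of type $\Gamma$, where $\Gamma$ is the subgroup generated by $\Sigma$. ∎

## 4 Upper bounds

Start from the flat formulas in $x_1,\dots,x_n$, and apply at most $n$ rounds of the construction $\exists x_i(\theta_1\wedge\theta_2\wedge\theta_3)$. The resulting formulas are equivalent to primitive formulas of length $O(3^n)$. Let $\nu(n)$ be their number up to equivalence. A round turns a count $N$ into at most $N+nN^3$, so $\nu(n)\le2^{2^{O(n)}}$.

**Property 4.1.1.** We always have $s_T(n)\le\mathrm{tow}(O(n))$. Under (H), we have
$$s_T(n)\le\nu(O(n))^{O(n)}\le 2^{2^{O(n)}}.$$
Suppose also that decompositions are computable in polynomial time. Then $T$ is decidable in time $\mathrm{tow}(O(n))$. Under (H) it is in AEXP(poly), and it is in EXPTIME if moreover $\nu(n)\le2^{n^{O(1)}}$.

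*Proof, first part: tests.* The method is a symbolic form of the test points of Ferrante and Rackoff (1979) and Weispfenning (1988).

Put the formula in prenex form with flat atoms. Its variables are $x_1,\dots,x_k$ with $k=O(n)$. The first $m$ are free and the others are quantified in order. We define sets $\Phi_k,\dots,\Phi_0$, where the free variables of $\Phi_i$ are among $x_1,\dots,x_i$.

- $\Phi_k$ consists of $\mathit{true}$ and the atoms of the matrix.
- A *test* of level $i$ is a conjunction of members of $\Phi_i$. Under (H), we allow only conjunctions of two members, possibly equal.
- $\Phi_{i-1}$ consists of the formulas $\exists x_i(\eta\wedge\theta)$, with $\eta$ a test of level $i$ and $\theta\in\Phi_i$.

Each $\Phi_i$ contains a valid formula.

The formula $\mathit{true}$ is *admissible* of level $0$. If $\zeta$ is admissible of level $i-1$, and $\eta$ is a test of level $i$ such that $\zeta$ entails $\exists x_i\eta$, then $\zeta\wedge\eta$ is admissible of level $i$. Admissible formulas are satisfiable. A tuple of $M^i$ *represents* an admissible $\zeta$ of level $i$ if it satisfies exactly those members of $\Phi_i$ which $\zeta$ entails.

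Let $\bar a$ represent $\zeta$ at level $i-1$. We claim that each $\bar ab$ represents an admissible extension of $\zeta$, and that each admissible extension is represented by some $\bar ab$.

First, $\zeta\wedge\eta$ is admissible if and only if the fibre $\eta(\bar a,M)$ is nonempty. For such an $\eta$ and for $\theta\in\Phi_i$, we have
$$\eta(\bar a,M)\subseteq\theta(\bar a,M)\iff\zeta\wedge\eta\text{ entails }\theta.\tag{1}$$
Indeed, if $\theta$ is not full in $\eta$, both sides are false by Property 2.4.2. If it is full, the left side says that $\bar a$ satisfies $\exists x_i(\eta\wedge\theta)$. The right side says that $\zeta$ entails this same member of $\Phi_{i-1}$.

Given $b$, choose a test whose fibre is the intersection of all the $\theta(\bar a,M)$, $\theta\in\Phi_i$, which contain $b$. Given $\eta$, use Property 2.4.2 to choose $b\in\eta(\bar a,M)$ outside all the $\theta(\bar a,M)$ which do not contain that fibre. In both cases (1) proves the claim.

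*Proof, second part: the weight.* By the claim, every tuple of $M^m$ represents an admissible $\zeta$. The truth of our formula at this tuple can be computed from $\zeta$ alone. We let the quantifiers range over admissible extensions, and evaluate the atoms by entailment.

So the formula is a Boolean combination of $\Phi_m$. The number of patterns is at most the number of inequivalent admissible formulas of level $m$. Under (H) this is at most $\nu(k)^{2k}$. In general $|\Phi_{i-1}|\le|\Phi_i|\,2^{|\Phi_i|}$. Section 2.3 now gives both bounds.

*Proof, third part: the algorithm.* Two decompositions decide whether $\exists\bar v\,\alpha(\bar x,\bar v)$ entails $\exists\bar y\,\beta(\bar x,\bar y)$. First decompose $\exists\bar x\bar v\,\alpha$. If the first part is $\mathit{false}$, the entailment holds. Otherwise it holds exactly when $\exists\bar x'''\bar y\,(\alpha'''\wedge\beta)$ is valid. By Conditions 2 and 5, this means that the first part of the decomposition of this formula is $\exists\varepsilon\,\mathit{true}$.

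Exhaustive search through the admissible formulas now takes time $\mathrm{tow}(O(n))$. Under (H), a test has exponential length and can be guessed, which gives exponential time with at most $k$ alternations. If $\nu(n)\le2^{n^{O(1)}}$, compute the $\Phi_i$ in turn, keeping one formula from each equivalence class. The search tree then has at most $\nu(k)^{2k}$ leaves. ∎

## 5 Lower bounds

### 5.1 The size of solved forms

As in the lower bound of Weispfenning (1988), we define large finite sets by short formulas.

**Property 5.1.1.** If a formula of length at most $n$ defines, with parameters, a nonempty finite set $X\subseteq M$, then $s_T(n)\ge\log_2|X|$. Under (H), $s_T(n)\ge\sqrt{|X|}$.

*Proof.* Treat the parameters as free variables. Then $X$ is a Boolean combination of at most $s_T(n)$ fibres. For $b\in X$, let $P$ be the intersection of those which contain $b$. The fibre $P$ is covered by the points of $X$ and by the remaining fibres. By Property 2.4.2, $P=\{b\}$. So $b$ is determined by a subset of the fibres, and under (H) by two of them. ∎

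We fix two distinct parameters, written $0$ and $1$, as truth values. The next device is classical and is due to Ferrante and Rackoff and to Solovay; see Buss and Johnson (2010).

**Property 5.1.2.** In any structure with two elements $0\ne1$, suppose that $R_0$ is definable, and that one fixed formula defines $R_{k+1}$ from $R_k$ for all $k$. Then $R_k$ is defined by a formula of length $O(k)$, computable in time polynomial in $k$.

*Proof.* We define instead the relation $C_k(\bar x,t)$ which says that $t$ is the truth value of $R_k(\bar x)$. Put the definition of $C_{k+1}$ from $R_k$ in prenex form, with matrix $B(R_k(\bar x_1),\dots,R_k(\bar x_j))$. Replace this matrix by
$$\exists t_1\dots t_j\Big(B(t_1=1,\dots,t_j=1)\wedge\forall\bar y\,u\,\big(\textstyle\bigvee_i(\bar y=\bar x_i\wedge u=t_i)\to C_k(\bar y,u)\big)\Big),$$
in which $C_k$ occurs once. ∎

Let $\Delta$ be as in Definition 3.1.2, and order it. Words act from left to right. Let $W_k(p,q)$ be the lexicographically least word of length $2^k$ which leads from $p$ to $q$, if there is one.

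Let $L_k(p,q,q')$ say that $W_k(p,q)$ and $W_k(p,q')$ exist and that $W_k(p,q)\le W_k(p,q')$. Put $\mathrm{Reach}_k(p,q)=L_k(p,q,q)$. Let $\mathrm{Mid}_k(p,q,z)$ be
$$\mathrm{Reach}_k(p,z)\wedge\mathrm{Reach}_k(z,q)\wedge\forall z'\big(\mathrm{Reach}_k(p,z')\wedge\mathrm{Reach}_k(z',q)\to L_k(p,z,z')\big).$$

A word leads from $p$ to at most one point. Hence, if $W_{k+1}(p,q)$ exists, exactly one $z$ satisfies $\mathrm{Mid}_k(p,q,z)$, and
$$W_{k+1}(p,q)=W_k(p,z)\,W_k(z,q).\tag{2}$$
Therefore $L_{k+1}(p,q,q')$ is equivalent to
$$\exists zz'\big(\mathrm{Mid}_k(p,q,z)\wedge\mathrm{Mid}_k(p,q',z')\wedge L_k(p,z,z')\wedge(z=z'\to L_k(z,q,q'))\big).$$
By Property 5.1.2, all these relations have definitions of length $O(k)$. Applying Property 5.1.1 to $\mathrm{Reach}_k$ gives:

**Corollary 5.1.3.** If (H) holds and $M$ has orbits of growth $v$, then there is a constant $C$ such that $s_T(Ck)\ge\sqrt{v(2^k)}$ for all $k\ge1$.

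**Property 5.1.4.** If there is a pairing, then $s_T(n)\ge\mathrm{tow}(\Omega(n))$ and $T$ is non-elementary.

*Proof.* The theory of any nonempty class of structures consisting of an injective binary function is non-elementary (Ferrante and Rackoff 1979, Chapter 8). By quantifying over the parameters which give a pairing, we reduce such a theory to $T$.

For the weight, we use their idea of coding large sets by deep trees. Write the pairing as $\langle u,v\rangle$. Call $\langle0,y\rangle$ the leaf $y$, and call $u$ and $v$ the children of $\langle1,\langle u,v\rangle\rangle$. A leaf has no child.

Let $\mathrm{In}_0(y,x)$ say that $x=\langle a,\langle b,c\rangle\rangle$ for some $a,b,c$, one of which is $y$. Let $\mathrm{In}_{k+1}(y,x)$ be
$$\exists p\,\Big(\mathrm{In}_k(x,p)\wedge\forall z\big(\mathrm{In}_k(z,p)\to z=\langle0,y\rangle\vee\exists z'(z'\text{ is a child of }z\wedge\mathrm{In}_k(z',p))\big)\Big).$$

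Put $N_0=3$ and $N_{k+1}=2^{N_k-1}$, so that $N_k\ge\mathrm{tow}(k)+2$. We show by induction that each nonempty set $X$ with $|X|\le N_k$ equals $\mathrm{In}_k(M,x)$ for some $x$. This is clear for $k=0$.

For $k+1$, let $x$ be a complete binary tree with $N_k$ levels whose set of leaves is $X$, repetitions being allowed. If $y\in X$, take for $p$ a code of a branch ending at the leaf $y$. Conversely, any witness $p$ lets us descend from $x$ until we reach a leaf, and this leaf must be $y$.

Properties 5.1.1 and 5.1.2 give $s_T(Ck)\ge\mathrm{tow}(k-1)$ for some constant $C$. ∎

### 5.2 From many strings to all strings

The words $W_k(p,q)$ form a large family of strings, but we know nothing else about this family. The next property turns any large family into the set of all shorter strings.

The construction and its analysis are those of Trevisan (2001). They use the generator of Nisan and Wigderson (1994), combined here with a code of Alon, Goldreich, Håstad and Peralta (1992). We give the details because we need the space bound.

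**Property 5.2.1.** Let $\ell\ge1$, $m\ge2$ and $N=2^m$. There is a map $E$ which sends a string $f\in\{0,1\}^{2^\ell}$ and a seed $\rho$ of $O((\ell+m)^2)$ bits to a string $E(f,\rho)\in\{0,1\}^N$, such that:

1. one machine, which reads $f$ by queries, computes the bit $E(f,\rho)_i$ from $\ell,m,\rho,i$ in space polynomial in $\ell+m$;
2. if $\mathcal F\subseteq\{0,1\}^{2^\ell}$ and $|\mathcal F|\ge2^{2N^2}$, then every string of $\{0,1\}^N$ has the form $E(f,\rho)\oplus E(f',\rho')$ with $f,f'\in\mathcal F$.

*Proof, first part: the construction.* Let $t=\ell+2m+1$. Identify $\{0,1\}^t$ with the field of order $2^t$, using the first irreducible polynomial of degree $t$. For $x,y$ in this field, let $\hat f(x,y)$ be the inner product modulo 2 of $y$ and $\sum_{j<2^\ell}f_jx^j$.

Let $P$ be the least prime with $P\ge2t$, so that $P\le4t$. A seed is a map $\rho:\mathbb F_P^2\to\{0,1\}$. For $0\le i<N$, let $\pi_i$ be the polynomial over $\mathbb F_P$ whose coefficients are the $m$ bits of $i$. Put
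$$\rho_i=\big(\rho(a,\pi_i(a))\big)_{0\le a<2t},\qquad E(f,\rho)_i=\hat f(\rho_i).$$
Point 1 is clear. For $i\neq j$, the strings $\rho_i$ and $\rho_j$ read fewer than $m$ common cells of the seed.

*Proof, second part: correlations.* If $f\ne g$, the mean of $(-1)^{\hat f+\hat g}$ is the proportion of roots of a nonzero polynomial of degree less than $2^\ell$. It is at most $2^{\ell-t}=1/(2N^2)$.

Let $h:\{0,1\}^{2t}\to[-1,1]$. Say that $f$ is *close to* $h$ if the mean of $h\cdot(-1)^{\hat f}$ is at least $1/N$. If $L$ strings are close to $h$, the Cauchy–Schwarz inequality, applied to the sum of their functions $(-1)^{\hat f}$, gives
$$(L/N)^2\le L+L^2/(2N^2).$$
So $L\le2N^2$.

*Proof, third part: the range.* Let $Y$ be the set of all the $E(f,\rho)$ with $f\in\mathcal F$. It suffices to show that $|Y|>2^{N-1}$, because $Y$ then meets each of its translates. Suppose the contrary, and fix $f\in\mathcal F$.

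For a random seed, $E(f,\rho)$ lies in $Y$ with probability 1. A uniform string lies in $Y$ with probability at most $1/2$. Replace the uniform bits by those of $E(f,\rho)$, one at a time from left to right. At some position $i$ the probability increases by at least $1/(2N)$. By averaging, we can fix the uniform bits after $i$, and the seed outside the cells of $\rho_i$, while keeping this increase.

Each bit other than the $i$-th is now a function of $x=\rho_i$. Let $\chi(x,b)\in\{0,1\}$ indicate whether the string with $b$ in position $i$ lies in $Y$, and put $h(x)=\chi(x,0)-\chi(x,1)$. The increase is the mean of
$$\chi(x,\hat f(x))-\tfrac12\big(\chi(x,0)+\chi(x,1)\big)=\tfrac12\,h(x)\,(-1)^{\hat f(x)}.$$
So $f$ is close to $h$.

Given $Y$, the function $h$ is determined by $i$ and, for each $j\ne i$, by a Boolean function of the cells common to $\rho_i$ and $\rho_j$. There are at most $N2^{N^2}$ possibilities. Hence $|\mathcal F|\le2N^3\,2^{N^2}<2^{2N^2}$, a contradiction. ∎

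### 5.3 Growth implies hardness

The following theorem does not assume decomposability.

**Theorem 5.3.1.** Let $M$ be any structure with orbits of growth $v$, where $v(r)\ge2^{r^\beta}$ for some $\beta>0$ and all large $r$. Then the first-order theory of $M$ is AEXP(poly)-hard.

*Proof.* Consider propositional sentences with quantifiers over Boolean functions. Their truth problem is AEXP(poly)-complete, even when functions are applied only to propositional variables (Hannula et al. 2016, Proposition 2.3 and Lemma 3.10). Let $\varphi$ be such a sentence. By padding the arguments with zeros, we may suppose that all its functions have the same arity $m\ge2$.

Put $k=Cm$, where the constant $C$ is large enough to ensure $v(2^k)\ge2^{2^{2m+1}}$ for all $m\geq 2$. Encode each letter of $\Delta$ by $2^e$ bits, with $e$ constant, and put $\ell=k+e$. Let $f_{p,q}$ be the encoding of $W_k(p,q)$, or the zero string if this word does not exist. For a suitable $p$, the family of the $f_{p,q}$ satisfies the hypothesis of Property 5.2.1(2).

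*Reading a bit of $f_{p,q}$.* We represent bits by variables with values in $\{0,1\}$. To read a letter of $W_k(p,q)$, start from the pair $(p,q)$. Quantify the point $z$ given by $\mathrm{Mid}_{k-1}$, and quantify a new pair equal to $(p,z)$ or $(z,q)$, according to the first bit of the position. Continue with $\mathrm{Mid}_{k-2}$, and so on. By (2), the wanted letter is the least one which maps the first point of the last pair to the second. This gives a formula of length $O(k^2)$ for the bits of $f_{p,q}$.

*Reading a bit of $E(f_{p,q},\rho)$.* A configuration of the machine of Property 5.2.1 has polynomially many bits. One step is described by a formula of polynomial length, in which the preceding formula answers the query. The halving construction of Stockmeyer and Meyer (1973) then describes a whole computation by a formula of polynomial length.

Call *code* a tuple $\bar d=(q,\rho,q',\rho')$, where $q,q'\in M$ and $\rho,\rho'$ are seeds. We have built, in polynomial time, a formula $\mathrm{Val}(\bar d,\bar\imath)$ which says that the bit of index $\bar\imath\in\{0,1\}^m$ in
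$$E(f_{p,q},\rho)\oplus E(f_{p,q'},\rho')$$
equals 1. Its parameters are $0$, $1$, $p$ and the parameters $\bar c$ of $\Delta$.

*The reduction.* Let $\mathrm{All}$ be the following statement: for each code and each $\bar\imath$, there is a code whose values under $\mathrm{Val}$ differ from those of the first exactly at $\bar\imath$. Let $\varphi^*$ be obtained from $\varphi$ by quantifying over codes in place of functions, and by using $\mathrm{Val}$ to evaluate them. The reduction outputs
$$0\ne1\wedge\mathrm{All}\wedge\varphi^*,$$
with all the parameters existentially quantified.

For arbitrary parameters with $0\ne1$, the formula $\mathrm{Val}$ attaches some Boolean function to each code. Then $\mathrm{All}$ holds exactly when every function of arity $m$ has a code. In that case $\varphi^*$ and $\varphi$ have the same truth value. By Property 5.2.1, $\mathrm{All}$ holds for the intended parameters. So the output is true in $M$ if and only if $\varphi$ is true. ∎

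**Example 5.3.2.** The theorem applies to the labelled Cayley graph of every finitely generated group of exponential growth, including torsion groups. It also applies to the first Grigorchuk group, whose growth is intermediate and at least $2^{c\sqrt r}$ for some $c>0$ (see Grigorchuk 2014).

## 6 The possible costs

### 6.1 A family of decomposable theories

**Property 6.1.1.** Let $S$ be a submonoid of a group $G$, generated by a finite set $\Sigma$. Suppose that the intersection of two translates $gS$ is always a translate. Let $M=S\times\mathbb N$, equipped with the left multiplications by the elements of $\Sigma$.

1. The theory of $M$ is decomposable.
2. A primitive formula with one free variable defines $\emptyset$ or a set $sM$ with $s\in S$.
3. If $S=G$, the theory is strictly decomposable and of type $G$.

*Proof.* Let $A$ consist of all the conjunctions of atomic formulas. Let $\Psi$ consist of $\mathit{false}$ and the formulas $\exists v\;u=sv$, with $s$ not invertible in $S$. An unsatisfiable conjunction is decomposed with $\alpha'=\mathit{false}$.

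Split a satisfiable conjunction into connected components. Since $G$ acts freely on $G\times\mathbb N$, a component with variables $y_1,\dots,y_k$ says that $y_i=g_iy_1$, for certain $g_i\in G$ with $g_1=1$. Write $\bigcap_ig_i^{-1}S=gS$ and put $s_i=g_ig\in S$. In $M$, the component is equivalent to
$$\exists u\ \bigwedge_i y_i=s_iu.$$
This proves point 2.

Now put the quantified $y_i$ and their equations in the third part. If the component has no free variable, put $u$ in $\bar x''$. Otherwise put $u$ in $\bar x'$, and put the equations of the free variables in $\alpha'$. There is one exception: if $y_i$ is the only free variable and $s_i$ is invertible, replace $u$ by $s_i^{-1}y_i$ and drop the equation of $y_i$. We always take $\alpha''=\mathit{true}$. Let $A',A'',A'''$ consist of the parts so obtained.

The vector $\bar x'$ is unique by injectivity. A free variable of $\exists\bar x'\alpha'$ is either determined, together with $\bar x'$, by the other free variables, or satisfies a formula of $\Psi$. This is Condition 2. The points $(1,j)$ satisfy no formula of $\Psi$, which gives Condition 3. The other conditions hold by construction.

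If $S=G$, no new variable is needed. Choose $y_1$ free whenever possible, and use the equations $y_i=g_iy_1$ for $i>1$. Those with $y_i$ free form $\alpha'$, and the others form $\alpha'''$. A quantified $y_1$ goes in $\bar x''$. Each variable of $\alpha'$ is determined by the others. Finally, Definition 3.1.3 holds with $\tilde M=M$. ∎

We write $T_\Gamma$ for the theory obtained with $S=G=\Gamma$. Its decompositions are computable in polynomial time when the word problem of $\Gamma$ is.

### 6.2 The gap below the tower

**Theorem 6.2.1.** Let $T$ be decomposable with a finite signature.

1. If $T$ has a pairing, then $s_T(n)=\mathrm{tow}(\Theta(n))$.
2. Otherwise $s_T(n)\le2^{2^{2^{O(n)}}}$, and $s_T(n)\le 2^{2^{O(n)}}$ if $T$ is strictly decomposable.
3. There is a decomposable theory with a finite signature such that $s_T(n)=2^{2^{2^{\Theta(n)}}}$.

*Proof, first part: points 1 and 2.* Point 1 follows from Properties 4.1.1 and 5.1.4. Suppose there is no pairing. If $T$ is strict, or if some operation depends on two variables, then (H) holds by Section 3, and Property 4.1.1 applies.

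There remains the unary case without strictness. Rewrite a formula of length $n$ with the relations $y=sx$, $s\in\Sigma$, and the parameters $K$ of Section 3.3. Its quantifier depth is $O(n)$.

By the theorem of Gaifman (1982), two tuples of a relational structure with isomorphic neighbourhoods of radius $7^d$ satisfy the same formulas of quantifier depth $d$. The maps of $\Sigma$ are injective. So the neighbourhood of radius $r$ of $\bar xK$ is determined by the truth values of the primitive formulas $w(u)=v$, where $u,v$ are taken from $\bar xK$ and $w$ is a word of length at most $2r+1$ in $\Sigma^{\pm1}$. For $r=7^{O(n)}$ there are $2^{2^{O(n)}}$ such formulas. Section 2.3 gives the bound.

*Proof, second part: the example.* Let $H$ be the free group of rank two. Let $G$ consist of the pairs $(e,g)$, where $g\in H$ and $e:H\times\{0,1\}\to\mathbb Z$ has finite support. The product is
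$$(e,g)(e',g')=(e+ge',gg'),\qquad (ge')(h,i)=e'(g^{-1}h,i).$$

Let $S=\{(e,g):e\ge0\}$. It is generated by the generators of $H$, their inverses, and $p_0,p_1$, where $p_i$ is the pair formed by the indicator of $(1,i)$ and the identity of $H$. Its translates are the sets $\{e\ge d\}$, which are closed under intersection. So Property 6.1.1 gives a decomposable theory.

By the proof of that property, each operation has the form $\bar x\mapsto sx_i$. So there is no pairing, and point 2 gives the upper bound.

Let $\Delta$ consist of the generators of $H$, their inverses and the identity. Let $B$ be the ball of radius $2^k$ in $H$, so that $|B|\ge2^{2^k}$. Consider the formula
$$\varphi_k(x)=\exists y\,\big(\mathrm{Reach}_k(x,y)\wedge\neg\exists z\,(y=p_0z)\wedge\neg\exists z\,(y=p_1z)\big),$$
in which the two distinct truth values are existentially quantified. It has length $O(k)$. It holds at a point with first coordinate $e$ if and only if $e(h,0)=e(h,1)=0$ for some $h\in B$.

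For each map $c:B\to\{0,1\}$, let $e_c$ be the indicator of its graph. Then $\varphi_k$ fails at $e_c$. So in any solved form of $\varphi_k$, some conjunct $\neg(\theta_0\wedge\bigwedge\neg\theta_i)$ fails at $e_c$.

Suppose that the same conjunct fails at $e_c$ and at $e_{c'}$, with $c\ne c'$. Each $\theta$ defines $\emptyset$ or a set $\{e\ge d\}$. So the conjunct also fails at $\min(e_c,e_{c'})$. But $\varphi_k$ holds there, a contradiction. Hence there are at least $2^{|B|}\ge2^{2^{2^k}}$ conjuncts. ∎

### 6.3 Strictly decomposable theories

A finitely generated group is *slow* if $\gamma(r)\le2^{(\log r)^C}$ for some $C$ and all large $r$. It is *fast* if $\gamma(r)\ge2^{r^\beta}$ for some $\beta>0$ and all large $r$. It is *exceptional* if it is neither.

**Theorem 6.3.1.** Let $T$ be strictly decomposable with a finite signature. Exactly one of the following holds.

1. $s_T(n)\le2^{n^{O(1)}}$.
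2. $s_T(n)=2^{2^{\Theta(n)}}$, and $T$ is AEXP(poly)-hard.
3. $s_T(n)=\mathrm{tow}(\Theta(n))$, and $T$ is non-elementary.
4. $T$ is of type $\Gamma$ for an exceptional group $\Gamma$, and $s_T$ satisfies none of the three preceding estimates.

If decompositions are computable in polynomial time, then $T$ is in EXPTIME in case 1, is AEXP(poly)-complete in case 2, and is in AEXP(poly) in case 4.

*Proof.* A pairing gives case 3. Otherwise (H) holds, and Properties 3.2.2 and 3.3.1 leave three possibilities.

If $M$ has orbits of growth $2^r$, then Property 4.1.1, Corollary 5.1.3 and Theorem 5.3.1 give case 2.

If there are $2^{O(n^2)}$ primitive relations in $n$ variables, then $\nu(n)\le2^{O(n^2)}$, and Property 4.1.1 gives case 1.

Suppose finally that $T$ is of type $\Gamma$. Property 3.1.4 gives $\nu(n)\le(Cn\gamma(C3^n))^n$ for some $C$. By Property 4.1.1 and Corollary 5.1.3, there are constants $c,C>0$ such that, for large $n$,
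$$\gamma\big(2^{\lfloor cn\rfloor}\big)^{1/2}\ \le\ s_T(n)\ \le\ \big(n\,\gamma(2^{Cn})\big)^{Cn^2}.\tag{3}$$
Also $s_T(n)\le2^{2^{O(n)}}$.

Since $\gamma$ is monotone, (3) shows that the estimate of case 1 holds exactly when $\Gamma$ is slow. In that event $\nu(n)\le 2^{n^{O(1)}}$. It also shows that the estimate of case 2 holds exactly when $\Gamma$ is fast. In that event Theorem 5.3.1 gives hardness. What remains is case 4.

The last assertion follows from Property 4.1.1. ∎

**Corollary 6.3.2.** The following statements are equivalent.

1. Every strictly decomposable theory with a finite signature falls under case 1, 2 or 3.
2. There is no exceptional group.

*Proof.* The second statement implies the first by the theorem. Conversely, if $\Gamma$ is exceptional, then $T_\Gamma$ falls under case 4, by Property 6.1.1 and (3). ∎

The conjecture $G^*(\beta)$ of Grigorchuk (2014, Conjecture 4) states that a finitely generated group is virtually nilpotent or has growth at least $e^{r^\beta}$, up to a linear rescaling of $r$. Virtually nilpotent groups have polynomial growth. So this conjecture, for any one $\beta>0$, implies both statements.

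**Example 6.3.3.** The theory of equality is of type $\{1\}$ and falls under case 1. In Djelloul's theory of rational addition, the nonempty fibres are the points and the whole line. The maps $2x$ and $2x+1$ have orbits of growth $2^r$, so this theory falls under case 2.

For case 3, take the finite binary trees over infinitely many leaves, with the leaves left out of the signature. Djelloul's decomposition for trees applies, with the occur check added and $\Psi=\{\exists xy\;u=fxy\}$, and $f$ is a pairing.

Djelloul's own theory of trees has an infinite signature. However, the two tower bounds on $s_T$ do not use finiteness of the signature. They hold for that theory whenever it has a symbol of arity at least two.

## 7 Discussion and conclusion

For finite signatures, the tower in Djelloul's analysis is unavoidable exactly in the presence of a pairing. Without one, the best possible output drops to three exponentials, and to two for strict decompositions. Both bounds are attained, so allowing new variables in a decomposition costs exactly one exponential in the worst case. Below two exponentials, the remaining question for strict theories is equivalent to a question on the growth of groups, which we do not settle.

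Our upper bounds come from the procedure of Section 4. We do not claim that the five rewriting rules achieve them, and it would be useful to know whether some strategy for these rules does. We have also left open the exact complexity of the decision problem for theories which are not strict and have no pairing.
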